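# Retrieving Task Vectors from Polysemous Words: A Sharp Law for Depth, Heads and Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bu et al. (2025) analyze a one-layer transformer that extracts a task vector from demonstrations and adds it to the query. Their words carry about two senses each. We determine how much polysemy this mechanism can tolerate, over all weights and at every depth. Suppose that each token has $s$ senses from a large dictionary, and that the model has $D$ layers, $H$ heads per layer and $J$ demonstrations. The best expected squared cosine with the task vector is asymptotically

$$\frac{\rho}{1+\rho},\qquad \rho=\frac{2J\big((H+1)^D-1\big)}{s}.$$

Softmax attention attains this value. The converse permits any width, precision and attention rule, along with MLPs that are narrow relative to the dictionary. Up to a constant factor, it holds for arbitrary word embeddings. Thus depth $\log_{H+1}(s/J)+O(1)$ is necessary and sufficient, although one demonstration already determines the task. For the original model and distribution of Bu et al., we find the order of the optimal error exponent, which shows that their prompt-length condition must be strengthened.

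## 1 Introduction

In-context learning (ICL) requires a model to decide which meaning of its input words matters. In the prompt `Mercury Hg Lead Pb Iron`, the input words could name a planet, an action and an appliance. Only their common sense identifies the task and the answer `Fe`.

**Task Vector Retrieval.** Language models often summarize such a prompt in a task vector (Hendel et al., 2023; Todd et al., 2024), which can act by addition to the query (Merullo et al., 2024). Bu et al. (2025) model this process with one normalized attention head and a residual connection. A word is a sum of concept vectors, and the task is the concept shared by all tokens. Their Theorem 3.2 gives a constant cosine with the task vector after training on question–answer data. Their Proposition 3.3 states that $\Omega(\log(1/\varepsilon)/\log K)$ demonstrations give test error $\varepsilon$ among $K$ tasks.

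These guarantees concern tokens with one irrelevant sense on average. It is unclear whether the restriction comes from the analysis, the training algorithm or the architecture.

> **Research Question 1.** How many senses per word can task vector retrieval tolerate under the best choice of weights?

**Role of Depth.** Bu et al. leave the formation of task vectors in deeper layers open. A deeper model can identify the task early and use that knowledge in all later attention scores, so one might expect two layers to remove any obstacle.

> **Research Question 2.** How much does each further layer or head help?

We answer both questions.

1. We prove that retrieval requires $J(H+1)^D=\Omega(s)$. This holds for arbitrary word embeddings, even when the attention weights are chosen with knowledge of the whole prompt.
2. For the embedding of Bu et al., we determine the optimal squared cosine asymptotically, including its constant, and construct a softmax transformer that attains it.
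3. On their original distribution with a large dictionary, we show that the best error of their architecture is $\exp(-\Theta(\min\{J^2\log J,\ J\log K\}))$.

**Remark 1.1 (Scope).** Our results concern what the architecture can represent, so the lower bounds apply to every training procedure. Some limit on the MLPs is unavoidable. One head can add the concept indicators of two tokens, and $K$ ReLU units can then extract the common concept by thresholding. The model of Bu et al. has no such units.

### 1.1 Related Work

**Task Vector Mechanism.** Bu et al. (2025) is the closest work, and we adopt its data geometry, dictionary and prediction rule. Dong et al. (2025) identify a rank-one limitation of task vectors injected into linear attention. Wang et al. (2026) find empirically that function vectors are close to linear combinations of per-example vectors. We know of no earlier lower bound on task vector retrieval that covers all weights and depths.

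**Transformer Lower Bounds.** Sanford et al. (2024) prove logarithmic depth bounds conditional on a conjecture in parallel computation. Chen et al. (2024) give unconditional multi-layer bounds for decoders of bounded width and precision. Kozachinskiy (2024) permits infinite precision in one narrow layer. Gatmiry et al. (2024) prove a logarithmic depth bound for in-context regression with linear or ReLU attention. We restrict the MLP width, and leave the residual width, precision and attention rule free.

**Techniques.** Expanding a transformer into paths is due to Dong et al. (2021) and Elhage et al. (2021). Lemma A.2 adapts the transform of Forster (2002), using a penalized objective like those for the regularized Tyler estimator (Ollila and Tyler, 2014; Sun et al., 2014). Bounding leverage scores by exchangeability is standard (see Cohen et al., 2015). Our main technical step combines these tools to rule out cancellation between demonstrations.

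## 2 Problem Design and Intuition

**Notation.** $P_V$ is the orthogonal projection onto a subspace $V$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\mathrm{LN}(v)=v/\|v\|$. We use the conventions $\mathrm{LN}(0)=0$ and $0/0=0$.

### 2.1 Polysemous Data Modeling

**Concepts.** Fix orthonormal vectors $a_1,b_1,\dots,a_K,b_K\in\mathbb R^d$. Here $a_i$ is the task vector of concept $i$, and $b_i$ is its low-level feature. Let $F_i=\mathrm{span}(a_i,b_i)$. A *sense* is a pair $(i,y)\in[K]\times\{\pm1\}$.

**Prompt Distribution $\mathcal P_s$.** A prompt has $L=2J+1$ tokens: $J\ge1$ word–label pairs, followed by a query word. Draw a task $k\in[K]$ and signs $y_1,\dots,y_{J+1}$ independently and uniformly. Both tokens of pair $j$ receive the sense $(k,y_j)$, and the query receives $(k,y_{J+1})$. Each token also receives $s-1$ independent uniform senses. If $w_l$ is the multiset of senses of token $l$, its vector is

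$$T_l=\sum_{(i,y)\in w_l}(\alpha_la_i+yb_i)+\xi_l.\tag{1}$$

Here $\alpha_l=0.1$ for words, $\alpha_l=1$ for labels, and $\xi_l\sim\mathcal N(0,\sigma^2I)$ is independent noise with $\sigma\ge0$.

A prompt is *clean* if its $1+L(s-1)$ sampled concepts are distinct. This fails with probability at most $L^2s^2/K$. In a clean prompt, the senses of any two tokens determine $k$.

**Original Distribution $\mathcal P_{\mathbf T}$.** Bu et al. instead add each concept $i\ne k$ to each token independently with probability $1/K$, using one uniform sign per concept and pair. Condition this distribution on every token having $s$ senses and no extra concept occurring twice. The result is $\mathcal P_s$ conditioned on being clean.

### 2.2 Deep Residual Transformer Model

Position $0$ holds a fixed start token. Position $l\ge1$ holds $z_l^{(0)}=\Phi_l(w_l,\xi_l)$, where $\Phi_l$ is any function into a space of any finite dimension. The embedding is *additive* if $z_l^{(0)}=W_ET_l+\psi_l$ for a matrix $W_E$ and positional vectors $\psi_l$. For $t=1,\dots,D$,

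$$z_l^{(t)}=c_l^{(t)}W^{(t,0)}z_l^{(t-1)}+\sum_{h=1}^H\sum_{l'=0}^L\pi_{ll'}^{(t,h)}W^{(t,h)}z_{l'}^{(t-1)}+g_l^{(t)}.\tag{2}$$

The matrices are fixed. The scalars $c$ and $\pi$ are arbitrary real functions of the entire prompt. The vectors $g_l^{(t)}$ are also arbitrary functions of the prompt, but in each layer they lie in a fixed subspace of dimension at most $m$.

This form covers softmax and linear attention, masks and layer normalization. An MLP with any activation contributes its hidden width to $m$, and each bias vector contributes one.

A *standard transformer* has an additive embedding, $c=1$, $W^{(t,0)}=I$ and $g=0$. Its attention weights are a causal softmax of bilinear scores plus positional biases.

**Retrieval and Prediction.** The retrieved vector and final output are

$$h_0=W_Oz_L^{(D)},\qquad h_{\rm out}=T_L+\mathrm{LN}(h_0).\tag{3}$$

The block of Bu et al. is a special case with $D=H=1$ and $m=0$. We measure retrieval by

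$$\tau=\|P_{F_k}h_0\|^2/\|h_0\|^2\ \ge\ \cos^2(h_0,a_k).$$

**Test Setup.** The dictionary contains the normalizations of $a_i\pm b_i$, $0.1a_i\pm b_i$, $a_i$ and $\pm b_i$, together with unit vectors orthogonal to all $F_i$. The model predicts the entry having the largest inner product with $h_{\rm out}$. The test loss $\mathcal L$ is the probability that this entry differs from $(a_k+y_{J+1}b_k)/\sqrt2$.

## 3 Theoretical Results

Throughout, set

$$R=(H+1)^D-1,\qquad n=LR+1,\qquad \rho=2JR/s.$$

Note that $\rho\le n/s\le(1+1/J)\rho$.

**Condition 3.1.** For a given $\delta\in(0,1)$ and a sufficiently large absolute constant $C$:

1. $K\ge C\delta^{-7}n^6$.
2. $K\ge C\delta^{-1}(m+1)R$.
3. $K\ge C\delta^{-3}n^2s^2$.

The first two items make the dictionary large relative to the number of paths and MLP units. The third implies that a prompt is clean with probability at least $1-\delta/2$. Nothing is assumed about the size of the weights.

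**Theorem 3.2 (Limit of Task Vector Retrieval).** *Under items 1 and 2 of Condition 3.1, every model (2), with any embedding and noise level, satisfies*

$$\mathbb E_{\mathcal P_s}\tau\le n/s+\delta.$$

The number $n$ counts the pairs of a token and a path from that token to the output. In effect, each pair is worth at most one random guess among the token's $s$ senses. The next theorem shows that this is asymptotically tight for small $\rho$, and gives the whole curve for additive embeddings.

**Theorem 3.3 (Sharp Retrieval Law).**

*(a) Under Condition 3.1, every model with an additive embedding satisfies*

$$\mathbb E_{\mathcal P_s}\tau\le\big(1+19J^{-1/6}\big)\frac{\rho}{1+\rho}+\delta.$$

*(b) If $\sigma=0$ and $K\ge2L^2s^2/\delta$, some standard transformer satisfies*

$$\mathbb E_{\mathcal P_s}\cos^2(h_0,a_k)\ge\frac{\rho}{1+\rho}-\delta.$$

*For $D=H=1$, the block of Bu et al. achieves the same bound.*

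Letting $K\to\infty$ and then $J\to\infty$, the ratio of the noiseless optimum to $\rho/(1+\rho)$ tends to one, uniformly in $s$, $H$ and $D$.

This also quantifies the advantage over Word2Vec that Bu et al. ask about. On a clean noiseless prompt, the untrained offset $\sum_j(T_{2j}-T_{2j-1})$ has squared cosine $0.81J/(0.81J+3.01(s-1))$. The best one-layer, one-head model reaches $2J/(2J+s)$, which asymptotically saves a factor of at most $7.5$ in demonstrations. The saving from depth is exponential.

The same threshold governs prediction.

**Proposition 3.4 (Test Loss).** *Under Condition 3.1, every model has $\mathcal L\ge\frac12-9n/s-10\delta$ on $\mathcal P_s$. If $\sigma=0$, the term $\frac12$ can be replaced by $1$. The transformer of Theorem 3.3(b) has $\mathcal L\le3/(1+\rho)+\delta$.*

**Corollary 3.5 (Optimal Depth).** *Let $\sigma=0$, $J\le s$, $K\ge C's^6$ and $m\le K/(C's)$, for a sufficiently large absolute constant $C'$. The least depth at which test loss at most $1/4$ is achievable on $\mathcal P_s$ is*

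$$\log_{H+1}(s/J)+O(1).$$

*At a fixed depth $D$, the least number of heads is $\Theta((s/J)^{1/D})$.*

In particular, the block of Bu et al. can tolerate $\Theta(J)$ senses per word and no more. Highly polysemous prompts also occur in their own distribution, with a probability that does not vanish as $K$ grows. This creates an error floor.

**Proposition 3.6 (Optimal Prompt Length).** *Let $\mathcal L^\star$ be the infimum of the test loss on $\mathcal P_{\mathbf T}$ over all weights of the block of Bu et al. For $\sigma=0$, sufficiently large $J$ and $K\ge J^8$,*

$$\log(1/\mathcal L^\star)=\Theta\big(\min\{J^2\log J,\ J\log K\}\big).$$

*The lower bound on $\mathcal L^\star$ holds for every $\sigma\ge0$.*

Hence the condition $J=\Omega(\log(1/\varepsilon)/\log K)$ in their Proposition 3.3 cannot suffice with an absolute constant. At $\varepsilon=1/K$ it asks for a constant number of demonstrations, whereas the optimal number is $\Theta(\sqrt{\log K/\log\log K})$.

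## 4 Proof Idea

The arguments rest on three observations.

- Attention chooses only scalars. Apart from a fixed subspace, $h_0$ therefore lies in the span of $n$ vectors, each determined by one token.
- A single token does not reveal which of its $s$ senses is the task. Its $R$ vectors can favor only about $R$ of them.
- Each layer can select among $H+1$ operations, one for each head and one for the residual path.

**Main Challenge.** The first two observations do not yet give a lower bound. Vectors that are individually almost orthogonal to $a_k$ can have a difference equal to $a_k$. With unbounded weights and precision, such cancellation may occur at arbitrarily many scales.

### 4.1 Lower Bound: Removing Cancellation

We apply a contraction that barely moves a typical task vector, yet spreads the token subspaces over many directions. For each concept $i$, we then collect the directions that are common among tokens containing $i$. These collections are almost orthogonal for different concepts, so a token puts total weight about $R/s$ at most on the correct one. Outside that collection, different tokens are almost orthogonal and cannot cancel. Appendices B and C give the details.

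### 4.2 Construction: Filtering by Address

We give each concept a nonzero address with $D$ digits in base $H+1$. Layer $t$ finds the $t$-th digit of the task by comparison with the query, and discards concepts with a different digit. The demonstrations are averaged at the first nonzero digit. Only a fraction $1/R$ of the irrelevant senses survives. Appendix D gives the weights.

## 5 Conclusion, Limitations, and Future Work

Task vector retrieval from polysemous words is governed by the single ratio $\rho$. Demonstrations contribute linearly, and each layer contributes a factor of about $H+1$.

We have not optimized the polynomial requirement on $K$. The construction uses large weights and noiseless tokens, and we do not show that gradient descent finds it. The test-loss bounds use the normalization in (3), while the cosine bounds do not depend on scale. Since $(H+1)^D$ is enormous in practical models, the law does not predict the layer at which their task vectors appear. A natural next step is to treat MLPs wider than the residual stream when concepts are stored in superposition.

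## A Preliminary Lemmas

For a path $p\in\{0,\dots,H\}^D$, put $W_p=W_OW^{(D,p_D)}\cdots W^{(1,p_1)}$. Call $p$ *admissible* for position $l$ if $p\ne0$ or $l=L$. Let $R_l$ count these paths, so that $\sum_{l=1}^LR_l=n$. Define

$$U_l=\mathrm{span}\{W_pz_l^{(0)}:p\text{ admissible for }l\}.$$

**Lemma A.1 (Path Expansion).** *There is a subspace $\mathcal G$, independent of the prompt and of dimension at most $(m+1)R$, such that $h_0\in\mathcal G+U_1+\dots+U_L$.*

*Proof.* Repeated substitution in (2) writes $h_0$ as a linear combination of vectors $W_pz_l^{(0)}$ and vectors $W_OW^{(D,p_D)}\cdots W^{(t+1,p_{t+1})}g_l^{(t)}$. The zero path never changes position, so only admissible paths occur in the first kind. Vectors of the second kind lie in a fixed subspace of dimension at most $m\sum_{t=1}^D(H+1)^{D-t}\le mR$. The start token adds at most $R$ dimensions. ∎

**Lemma A.2 (Spreading).** *Let $V_j\subseteq\mathbb R^d$ be finitely many subspaces, with weights $\omega_j\ge0$ satisfying $\sum_j\omega_j\dim V_j\le\nu$, where $\nu>0$. For every subspace $\mathcal G$ and every $N>0$, there is a matrix $A$ such that*

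$$\|A\|\le1,\quad A\mathcal G=0,\quad \mathrm{tr}(I-A^\top A)\le N+\dim\mathcal G,\quad \sum_j\omega_jP_{AV_j}\preceq\frac\nu NI.$$

*Proof.* First let $\mathcal G=0$. Let the columns of $B_j$ be an orthonormal basis of $V_j$. For $\epsilon>0$, minimize

$$\sum_j\omega_j\log\det(B_j^\top XB_j+\epsilon I)+\frac\nu N(\mathrm{tr}X-\log\det X)$$

over $X\succ0$. The first term is bounded below and the second has compact sublevel sets, so a minimizer exists. Let $A$ be its positive square root. Setting the gradient to zero and multiplying by $A$ on both sides gives

$$\sum_j\omega_jM_j=\frac\nu N(I-A^2),\qquad M_j=AB_j(B_j^\top A^2B_j+\epsilon I)^{-1}B_j^\top A.$$

We have $0\preceq M_j\preceq I$ and $\mathrm{tr}M_j\le\dim V_j$. Hence $\|A\|\le1$ and $\mathrm{tr}(I-A^2)\le N$. A singular value decomposition of $AB_j$ gives $\|(I-M_j)AB_j\|\le\sqrt\epsilon/2$.

Let $\epsilon\to0$ along a sequence on which $A$ and all $M_j$ converge. In the limit, $M_j$ is positive semidefinite and acts as the identity on $AV_j$. Thus $M_j\succeq P_{AV_j}$, which proves this case.

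In general, put $P=I-P_{\mathcal G}$, obtain $A'$ from the subspaces $PV_j$, and take $A=A'P$. Then $\mathrm{tr}(I-A^\top A)=\dim\mathcal G+\mathrm{tr}(P(I-A'^2))\le\dim\mathcal G+N$. ∎

**Lemma A.3 (Transfer).** *Let $A$ be a fixed matrix with $\|A\|\le1$. Put $v=Ah_0$ and $\tau_A=\|P_{AF_k}v\|^2/\|v\|^2$. Then*

$$\mathbb E\tau\le\mathbb E\tau_A+\mathrm{tr}(I-A^\top A)/K.$$

*Proof.* Choose a unit vector $u\in F_k$ with $\cos^2(u,h_0)=\tau$. Then

$$1-\tau=\min_c\|u-ch_0\|^2\ge\min_c\|Au-cv\|^2\ge\|Au\|^2(1-\tau_A).$$

Therefore $\tau\le\tau_A+1-\|Au\|^2\le\tau_A+\mathrm{tr}(P_{F_k}(I-A^\top A))$. Now use $\mathbb EP_{F_k}\preceq I/K$. ∎

**Lemma A.4 (Near Orthogonality).** *Let $Q,P_1,\dots,P_r$ be orthogonal projections, and put $\kappa^2=\sum_{u\ne u'}\|P_uQP_{u'}\|_F^2$. For $v_u\in\mathrm{range}(P_u)$,*

$$\Big|\big\|Q\textstyle\sum_uv_u\big\|^2-\sum_u\|Qv_u\|^2\Big|\le\kappa\sum_u\|v_u\|^2.$$

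*If $Q=I$, then also $\|\sum_uP_u\|\le1+\kappa$.*

*Proof.* Each cross term has absolute value at most $\|P_uQP_{u'}\|_F\|v_u\|\|v_{u'}\|$. Cauchy–Schwarz gives the first claim. For $Q=I$, it shows that the map $(v_u)\mapsto\sum_uv_u$ has squared norm at most $1+\kappa$. This map composed with its adjoint is $\sum_uP_u$. ∎

## B Lower Bound: Arbitrary Embeddings

*Proof of Theorem 3.2.* Condition on all noise vectors. Then $U_l$ is a function of $w_l$ and takes finitely many values. Put $\nu=n+2$. We choose $N>0$ and $\mu\in(0,1]$ at the end.

Apply Lemma A.2 with the subspace $\mathcal G$ of Lemma A.1. The family consists of the planes $F_i$, each with weight $1/K$, and the values of every $U_l$, weighted by their probabilities. Define

$$P_l=P_{AU_l},\qquad \Sigma_i=P_{AF_i}+\sum_{l=1}^L\mathbb E[P_l\mid k=i].$$

Then $\mathrm{tr}\,\Sigma_i\le\nu$ and $\mathbb E\Sigma_k\preceq(\nu/N)I$. Let $\Pi_i$ project onto the eigenspaces of $\Sigma_i$ with eigenvalue greater than $\mu$. Since $\Pi_i\preceq\Sigma_i/\mu$,

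$$\mathrm{tr}\big((\mathbb E\Pi_k)^2\big)\le\|\mathbb E\Pi_k\|\,\mathrm{tr}(\mathbb E\Pi_k)\le\frac{\nu^2}{\mu^2N}.\tag{4}$$

**Step 1: Each token has little weight on $\Pi_k$.** Put $\lambda_l=\mathrm{tr}(\Pi_kP_l)$ and $\Lambda=\sum_l\lambda_l$. The $s$ senses of token $l$, including its task sense, are i.i.d., and $P_l$ is a symmetric function of them. If their concepts are $i_1,\dots,i_s$, then

$$\mathbb E\lambda_l=\frac1s\mathbb E\,\mathrm{tr}\Big(P_l\sum_u\Pi_{i_u}\Big)\le\frac{R_l}s\,\mathbb E\Big\|\sum_u\Pi_{i_u}\Big\|.$$

For $u\ne u'$, the expectation of $\|\Pi_{i_u}\Pi_{i_{u'}}\|_F^2$ is the left side of (4). By Lemma A.4 and Jensen's inequality, $\mathbb E\|\sum_u\Pi_{i_u}\|\le1+s\nu/(\mu\sqrt N)$. Summing over $l$ gives

$$\mathbb E\Lambda\le\frac ns+\frac{\nu^2}{\mu\sqrt N}.\tag{5}$$

**Step 2: Tokens are nearly orthogonal outside $\Pi_k$.** Put $Q=I-\Pi_k$ and

$$\zeta^2=\sum_{l\ne l'}\|P_lQP_{l'}\|_F^2=\sum_{l\ne l'}\mathrm{tr}(P_lQP_{l'}Q).$$

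Given $k$, two tokens are independent unless they form a pair, in which case they share one uniform sign. In both cases, their joint law is at most twice the product of their marginals. All the traces are nonnegative, and $\|Q\Sigma_kQ\|\le\mu$. Hence

$$\mathbb E[\zeta^2\mid k]\le2\,\mathrm{tr}\big((Q\Sigma_kQ)^2\big)\le2\mu\nu.\tag{6}$$

**Step 3: No linear combination does better.** By Lemma A.1, $v=Ah_0=\sum_lv_l$ with $v_l\in AU_l$. Let $S=\sum_l\|v_l\|^2$. Since $\|\Pi_kv_l\|^2\le\lambda_l\|v_l\|^2$, Cauchy–Schwarz and Lemma A.4 give

$$\|\Pi_kv\|^2\le\Lambda S,\qquad \|Qv\|^2\ge(1-\Lambda-\zeta)S.$$

If $\Lambda+\zeta<1$, it follows that

$$\frac{\|\Pi_kv\|^2}{\|v\|^2}\le\frac{\Lambda}{1-\zeta}\le\Lambda+\zeta.$$

Otherwise the bound $\Lambda+\zeta$ is trivial. Moreover, $P_{AF_k}\preceq\Sigma_k$ implies $\|P_{AF_k}Q\|\le\sqrt\mu$. Thus $\|P_{AF_k}v\|\le\|\Pi_kv\|+\sqrt\mu\|Qv\|$, and squaring gives

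$$\tau_A\le\Lambda+\zeta+2\sqrt\mu.\tag{7}$$

**Step 4: Parameters.** By (5)–(7) and Lemma A.3,

$$\mathbb E\tau\le\frac ns+\frac{\nu^2}{\mu\sqrt N}+\sqrt{2\mu\nu}+2\sqrt\mu+\frac{N+(m+1)R}K.$$

Take $\theta=(\nu^6/K)^{1/7}\le1$, $N=\theta K$ and $\mu=\theta^2/\nu$. Since $\nu\ge6$, the right side is at most $n/s+5\theta+(m+1)R/K$. Items 1 and 2 of Condition 3.1 bound this by $n/s+\delta$, for every value of the noise. ∎

## C Lower Bound: Additive Embeddings

*Proof of Theorem 3.3(a).* Condition on the noise, and enlarge $\mathcal G$ by the $n$ vectors $W_p(W_E\xi_l+\psi_l)$ with $p$ admissible for $l$. Let

$$V_i=F_i+\sum_pW_pW_EF_i,\qquad \dim V_i\le2R+4\le6R.$$

Apply Lemma A.2 to the $V_i$, with weights $1/K$, $\nu=6R$ and $N=\delta K/4$.

Number the senses of each token $u=0,\dots,s-1$, with the task sense first. If sense $u$ of token $l$ is $(i,y)$, let $G_{l,u}$ be the matrix with columns $AW_pW_E(\alpha_la_i+yb_i)$, over admissible $p$. By Lemma A.1, there are vectors $c_l\in\mathbb R^{R_l}$ such that

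$$v=Ah_0=v_\star+\sum_l\sum_{u\ge1}G_{l,u}c_l,\qquad v_\star=\sum_lG_{l,0}c_l.$$

Put $S=\|v_\star\|^2+\sum_l\sum_{u\ge1}\|G_{l,u}c_l\|^2$ and $\gamma=\|v_\star\|^2/S$.

**Step 1: Reduction to $\gamma$.** The $1+L(s-1)$ summands of $v$ lie in subspaces $AV_i$ with independent uniform indices. Define $\kappa$ for these subspaces as in Lemma A.4, with $Q=I$. As in (4), $\mathbb E\kappa^2\le(Ls)^2\nu^2/N$, so $\mathbb E\kappa\le6ns/\sqrt N$.

Cauchy–Schwarz and Lemma A.4 give

$$\|P_{AV_k}v\|\le(\sqrt\gamma+\kappa)\sqrt S,\qquad \|v\|^2\ge(1-\kappa)S.$$

For $\kappa<1$ this yields $(1-\kappa)\tau_A\le\gamma+3\kappa$. Hence $\tau_A\le\gamma+4\kappa$ in all cases. Lemma A.3 and Condition 3.1 now give $\mathbb E\tau\le\mathbb E\gamma+\delta$.

**Step 2: Mean leverage.** In this proof, put

$$\lambda_l=\sup_c\frac{\|G_{l,0}c\|^2}{\sum_{u=0}^{s-1}\|G_{l,u}c\|^2},\qquad \Lambda=\sum_l\lambda_l.$$

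Let $\Gamma=\sum_uG_{l,u}^\top G_{l,u}$, with pseudoinverse $\Gamma^+$. Then $\lambda_l\le\mathrm{tr}(G_{l,0}\Gamma^+G_{l,0}^\top)$. The corresponding traces for $u=0,\dots,s-1$ are identically distributed and sum to $\mathrm{rank}\,\Gamma\le R_l$. Thus $\mathbb E\lambda_l\le R_l/s$ and $\mathbb E\Lambda\le(1+1/J)\rho$.

**Step 3: Large leverage is rare.** Fix $\epsilon\in(0,1/2]$ and let $r=\lfloor(s-1)/2\rfloor$. Consider the $J$ demonstration words. Let $q(k,y)$ be the probability, given the task sense $(k,y)$, that the supremum above exceeds $\epsilon$ when its denominator includes only $u=0,\dots,r$. This function is the same for all $J$ words. Since $r+1\ge s/2$, Step 2 and Markov's inequality give $\mathbb Eq\le2R/(s\epsilon)$.

The extra senses contain two disjoint groups of size $r$. If $\lambda_l>\epsilon$, the event defining $q$ occurs for both groups, and these two events are independent given $(k,y)$. Therefore, given $k$, some demonstration word has $\lambda_l>\epsilon$ with probability at most

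$$\min\Big\{1,\frac J2\sum_{y=\pm1}q(k,y)^2\Big\}\le\sqrt{J/2}\sum_{y=\pm1}q(k,y).$$

The same argument applies to the labels. Using Markov's inequality for the query, we obtain

$$\Pr(\max_l\lambda_l>\epsilon)\le\frac{(4\sqrt{2J}+2)R}{s\epsilon}\le\frac{4\rho}{\epsilon\sqrt J}.$$

**Step 4: Conclusion.** Let $\phi(x)=x/(1+x)$. If all $\lambda_l\le\epsilon$, then

$$\|G_{l,0}c_l\|^2\le\frac{\lambda_l}{1-\epsilon}\sum_{u\ge1}\|G_{l,u}c_l\|^2.$$

Cauchy–Schwarz then gives $\gamma\le\phi(\Lambda/(1-\epsilon))$. The function $\phi$ is concave and satisfies $\phi(cx)\le c\phi(x)$ for $c\ge1$. Hence

$$\mathbb E\gamma\le\frac{1+1/J}{1-\epsilon}\phi(\rho)+\frac{4\rho}{\epsilon\sqrt J}.$$

If $\rho\le J^{1/6}$, take $\epsilon=J^{-1/6}/2$. The two terms are at most $(1+3J^{-1/6})\phi(\rho)$ and $16J^{-1/6}\phi(\rho)$. If $\rho>J^{1/6}$, use $\gamma\le1\le(1+J^{-1/6})\phi(\rho)$. ∎

## D Matching Construction

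*Proof of Theorem 3.3(b).* Assign each concept an address in $\{0,\dots,H\}^D\setminus\{0\}$, with at most $\lceil K/R\rceil$ concepts per address. Define two families of coordinate projections on $\mathbb R^K$:

- $E_{t,h}$ keeps concepts whose $t$-th digit is $h$.
- For $h\ge1$, $Z_{t,h}$ keeps concepts whose address begins with $t-1$ zeros followed by $h$.

**Weights.** The residual stream holds $T_l$ and $D$ blocks in $\mathbb R^K$, initially zero. Layer $t$ writes to block $t$. The start token is zero. The following vectors are fixed linear functions of the stream at position $l$:

$$o_l=(a_i^\top T_l)_{i\in[K]},\qquad r_l^{(0)}=0,\qquad r_l^{(t)}=E_{t,0}r_l^{(t-1)}+(\text{block }t).$$

The output is $h_0=\sum_i(r_L^{(D)})_i\,a_i$. For a small $\epsilon>0$, the value of head $(t,h)$ at position $l$ is

$$(E_{t,h}-E_{t,0})r_l^{(t-1)}+\epsilon^tZ_{t,h}o_l.$$

We first use hard attention. A head attends to the positions of maximal score, with weights proportional to $1/\alpha_l$, where $\alpha_0=1$. Positional biases make every position before $L$ attend only to the start token, so its blocks stay zero. Position $L$ gives the start token score $0$, and gives position $l\ge1$ the score

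$$10\,o_L^\top\Big[Z_{t,h}o_l+\epsilon^{-D}(2E_{t,h}-I)r_l^{(t-1)}\Big]-\beta_l.\tag{8}$$

Here $\beta_l=\alpha_l-0.05$ for $l<L$, and $\beta_L=s$. This score is bilinear apart from a positional bias.

**Execution.** On a clean prompt, $o_l/\alpha_l$ is the indicator of the concepts in token $l$, and two such indicators overlap only at $k$. Let $p$ be the address of $k$, and let $t_0$ be the index of its first nonzero digit. Let $C_t$ keep the concepts whose first $t$ digits agree with $p$. Put

$$\bar o=\frac1{11J}\sum_{l=1}^{L-1}o_l/\alpha_l.$$

By (8), all demonstration tokens have score $0.05$ if $(t,h)=(t_0,p_{t_0})$, and negative scores otherwise. While $r_L^{(t-1)}=0$, the score of position $L$ itself is at most $0.1s-s<0$. Thus nothing is written before layer $t_0$, and $r_L^{(t_0)}=\epsilon^{t_0}C_{t_0}\bar o$.

We claim that, as $\epsilon\to0$ with everything else fixed,

$$r_L^{(t)}=\epsilon^{t_0}\big(C_t\bar o+O(\epsilon)\big)\qquad(t\ge t_0).\tag{9}$$

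Suppose that $t>t_0$ and that (9) holds at $t-1$. The score of position $L$ in head $h$ is

$$\epsilon^{t_0-D}\big(\pm2/11+O(\epsilon)\big)+O(1),$$

with the plus sign exactly when $h=p_t$. Since $t_0<D$, the first term dominates. So head $p_t$, if $p_t\ne0$, attends to position $L$, and every other head attends to the start token. In either case $r_L^{(t)}=E_{t,p_t}r_L^{(t-1)}+O(\epsilon^t)$, which proves (9).

Consequently, the direction of $h_0$ tends to that of $2Ja_k+\sum_ia_i$. The sum runs over the extra concepts in the demonstrations that have address $p$. Their number $X$ satisfies

$$\mathbb E[X\mid\text{clean}]\le2J(s-1)\frac{\lceil K/R\rceil-1}{K-1}\le\frac{2Js}R.$$

The limiting cosine is positive, and its square is $4J^2/(4J^2+X)$. By Jensen's inequality, the conditional mean of this square is at least $\rho/(1+\rho)$.

**Passing to Softmax.** Softmax with logits $B\cdot\text{score}-\log\alpha_l$ tends to our hard attention as $B\to\infty$. Replace the layers one at a time, from last to first. At each replacement, the inputs to that layer are still exact and all later layers are continuous. There are finitely many clean prompts, so we can choose $\epsilon$, and then one $B$ per layer, such that the cosine is positive on clean prompts and

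$$\mathbb E[1-\cos^2(h_0,a_k)\mid\text{clean}]\le\frac1{1+\rho}+\frac\delta{10}.\tag{10}$$

A prompt fails to be clean with probability at most $\delta/2$, so the bound follows.

For $D=H=1$, the construction averages the demonstration tokens with weights proportional to $1/\alpha_l$ and projects onto $\mathrm{span}(a_1,\dots,a_K)$. Since $\mathbf 1^\top o_l=\alpha_ls$, the score $-c(\mathbf 1^\top o_L)(\mathbf 1^\top o_l)$ with $0.09cs^2=\log10$ produces these weights in the block of Bu et al. ∎

## E Test Loss Bounds

**Lemma E.1.** *Suppose that no concept is repeated within the query. Write $y=y_{J+1}$, $u=(a_k+yb_k)/\sqrt2$ and $u'=(0.1a_k+yb_k)/\sqrt{1.01}$.*

*(i) If the prediction is correct and $\xi_L^\top(u'-u)\ge0$, then $\tau\ge1/9$.*

*(ii) If $\xi_L=0$, $h_0\in\mathrm{span}(a_1,\dots,a_K)$ and $\cos(h_0,a_k)\ge0.8$, then the prediction is correct.*

*Proof.* (i) We have $T_L^\top(u'-u)\ge\sqrt{1.01}-1.1/\sqrt2>0.227$ and $\|u'-u\|<0.673$. Correctness requires $\mathrm{LN}(h_0)^\top(u-u')>0.227$. Since $u-u'\in F_k$, this gives $\sqrt\tau>1/3$.

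(ii) The correct logit is at least $1.9/\sqrt2>1.34$. The other entries in $F_k$ have logits at most $1.11$. For $i\ne k$, we have $|a_i^\top\mathrm{LN}(h_0)|\le0.6$, so entries in $F_i$ have logits at most $\sqrt{1+0.7^2}<1.23$. The remaining logits are zero. ∎

*Proof of Proposition 3.4.* The noise condition in Lemma E.1(i) holds with probability at least $1/2$, and surely if $\sigma=0$. By Theorem 3.2, $\Pr(\tau\ge1/9)\le9n/s+9\delta$. Subtracting this and the probability of an unclean prompt gives the lower bounds.

For the upper bound, apply Lemma E.1(ii) and Markov's inequality to (10). The loss is at most $\frac1{0.36}\big(\frac1{1+\rho}+\frac\delta{10}\big)+\frac\delta2\le\frac3{1+\rho}+\delta$. ∎

*Proof of Corollary 3.5.* Take $\delta=1/100$. If $n\le s/20$, Condition 3.1 holds and Proposition 3.4 gives $\mathcal L\ge0.45$. Since $n\le4JR$, loss at most $1/4$ requires $R>s/(80J)$. Conversely, $R\ge10s/J$ gives $\rho\ge20$, and the construction has loss below $1/4$. Substituting $R=(H+1)^D-1$ proves both claims. ∎

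*Proof of Proposition 3.6.*

**Error from polysemy.** Here $R=1$, $m=0$ and $n=L+1$. Take $s=100n$ and $\delta=1/100$. Condition 3.1 holds once $K$ exceeds a constant multiple of $J^6$. By Proposition 3.4, every choice of weights has error at least $0.3$ on $\mathcal P_s$ conditioned on being clean.

Put $M=L(s-1)$. Under $\mathcal P_{\mathbf T}$, the probability that every token has $s$ senses and no extra concept repeats is

$$\frac{(K-1)(K-2)\cdots(K-M)}{((s-1)!)^LK^M}\Big(1-\frac1K\Big)^{L(K-1)-M}\ge\tfrac12e^{-L}s^{-sL},$$

where we used $K\ge M(M+1)$. By the identification in Section 2.1, $\mathcal L^\star\ge0.15\,e^{-L}s^{-sL}=\exp(-O(J^2\log J))$.

**Error from ambiguity.** With probability at least $K^{-L}$, a second concept occurs in every token. Even given all senses, the task is then uniform among at least two concepts, which have different answers. Hence $\mathcal L^\star\ge K^{-L}/2$.

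**Matching weights.** Use uniform attention, and let the value matrix project onto $\mathrm{span}(a_1,\dots,a_K)$. For $i\ne k$, let $N_i$ count the demonstration tokens containing $i$. These counts are independent $\mathrm{Bin}(2J,1/K)$ variables, and

$$h_0\propto1.1J\,a_k+\sum_{i\ne k}c_ia_i,\qquad0\le c_i\le N_i.$$

Put $Y_1=\sum_iN_i$ and $Y_2=\sum_iN_i\mathbf 1\{N_i\ge2\}$, so that $\sum_ic_i^2\le Y_1+Y_2^2$. If $Y_1<J^2/4$ and $Y_2<J/2$, the cosine exceeds $0.8$, and Lemma E.1(ii) applies.

Since $\mathbb EY_1\le2J$, the Chernoff bound gives $\Pr(Y_1\ge J^2/4)\le(8e/J)^{J^2/4}$. For $z=\sqrt K/(2J)\ge K^{1/4}$,

$$\mathbb Ez^{Y_2}\le\Big(1+\sum_{r\ge2}\frac{(2Jz/K)^r}{r!}\Big)^K\le(1+1/K)^K\le e.$$

Markov's inequality gives $\Pr(Y_2\ge J/2)\le eK^{-J/8}$. Therefore

$$\mathcal L^\star\le(8e/J)^{J^2/4}+eK^{-J/8},$$

which matches the two lower bounds up to constant factors in the exponent. ∎
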